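\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mx}[1]{\|#1\|_{2,\infty}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Consistency for the Functional Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample theorem of Waghmare, Masak and Panaretos for the graphical lasso in Hilbert spaces. The estimation error satisfies an exact linear equation whose coefficients are the true and the fitted correlation operators. One orthogonal projection, in the inner product defined by this equation, yields both the entrywise error bound and the absence of false edges. No oracle estimator, Taylor remainder or fixed-point theorem is needed. The tuning parameters, error bound and confidence level are unchanged, while the factor $12\rho^3\gamma^2$ in the sample size requirement improves to $\rho\gamma$.
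\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_p$ be random elements of Hilbert spaces, for instance random curves, with finite second moments. When they are jointly Gaussian, their conditional independence graph can be read from the nonzero entries of the inverse of their correlation operator. The \emph{functional graphical lasso} of \citet{WMP}, henceforth WMP, estimates this inverse by penalized likelihood. It extends the multivariate graphical lasso \citep{YL,BEA} to infinite dimensions.

The main result of WMP, their Theorem~5, bounds the error of every entry of the estimator under an incoherence condition. Its proof also excludes false edges, and model selection consistency follows. This article gives a simpler proof of these statements. All numbering and comparisons refer to the arXiv version of WMP from June 2023.

\subsection{Related Work}

The multivariate theorem is due to \citet{RWRY}, who use the primal-dual witness method of \citet{Wai}. They solve an oracle problem restricted to the true graph, expand the inverse of its solution in a series, bound the remainder, locate the solution by Brouwer's theorem, and check that it solves the unrestricted problem. WMP carry this scheme over to operators, with Banach's fixed-point theorem in place of Brouwer's. \citet{GKNW} sharpen the multivariate result and extend it to other penalties, again through a restricted problem, remainder bounds and a fixed point. We know of no earlier proof that avoids this scheme. We make no claim that our constants improve on those of \citet{GKNW}.

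Several of our ingredients are borrowed. For the linear lasso, \citet[Section~6]{vdGB} exclude false positives by projecting the optimality conditions away from the active variables. This is the closest argument to ours, and the last step of Lemma~\ref{lem:projection} is a block version of it. The dual problem that we use for existence is due to \citet{BEA}, and appears for operators in Theorem~1 of WMP. Combining an entrywise constraint with an exact matrix identity is familiar from \citet{CLL}, and transferring incoherence to a data-dependent Kronecker product from \citet{ZZ}. Both of those papers study other estimators. Finally, we split the error of the regularized correlation operator into sampling error and bias, as in \citet{FBG} and WMP, and we use a square root inequality of \citet{vHA}.

\subsection{Contributions}

Our observation is that the argument for the linear lasso applies directly to the graphical lasso, once the Hessian $A\mapsto RAR$ is replaced by $A\mapsto RA\Sigma$. Here $R$ is the true correlation operator and $\Sigma$ is the fitted one. The replacement makes the error equation exactly linear, and the optimality conditions guarantee in advance that $\Sigma$ is close to $R$.

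As a result, the witness construction and the three lemmas supporting it in WMP give way to one short lemma, which also needs a weaker sample size condition. A single direct computation replaces their six lemmas on estimating $R$. No result of WMP is used. Beyond textbook Hilbert space theory and the facts needed to state the model, we quote only the continuity of the Carleman-Fredholm determinant.

\subsection{Structure of the Article}

Sections~\ref{sec:background}--\ref{sec:assumptions} set up the notation, the problem and the hypotheses. Section~\ref{sec:method} recalls the estimator and explains the idea of the proof. The results are stated in Section~\ref{sec:theory} and proved in the Appendix.

\section{Background and Notation}\label{sec:background}

\subsection{Operator Matrices}

Let $\cH=\cH_1\times\dots\times\cH_p$ be a product of $p\ge2$ real separable Hilbert spaces. An operator $A$ on $\cH$ has entries $A_{ij}:\cH_j\to\cH_i$, adjoint $A^\top$ and operator norm $\|A\|$. Its diagonal part is $\dg A$, and $A_0=A-\dg A$. For a set $T$ of ordered pairs, $A_T$ is obtained from $A$ by setting the entries outside $T$ to zero.

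We write $\cL_2$ for the space of all Hilbert-Schmidt operators on $\cH$, self-adjoint or not, and put
\[
\langle A,B\rangle=\tr(A^\top B)=\sum_{i,j}\langle A_{ij},B_{ij}\rangle,
\qquad \|A\|_2^2=\langle A,A\rangle,
\qquad \mx{A}=\max_{i,j}\|A_{ij}\|_2 .
\]
The inequalities $\|A\|\le\|A\|_2$ and $\|ABC\|_2\le\|A\|\,\|B\|_2\,\|C\|$ are used without comment.

\subsection{The Carleman-Fredholm Determinant}\label{sec:det}

Let $\cP$ be the set of self-adjoint $H\in\cL_2$ with $I+H>0$. For such $H$, compactness implies that $I+H$ has a bounded inverse, and
\[
(I+H)^{-1}-I=-H(I+H)^{-1}\in\cP .
\]
The set $\cP$ is convex, and open among the self-adjoint elements of $\cL_2$.

If $H\in\cL_2$ has eigenvalues $h_k$, then $\det_2(I+H)=\prod_k(1+h_k)e^{-h_k}$. This is a continuous function on $\cL_2$ \citep[Theorem~6.5]{Sim}. For self-adjoint $H$, set
\[
\phi(H)=-\log\det\nolimits_2(I+H)\ \text{ if }H\in\cP,
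\qquad \phi(H)=\infty\ \text{ otherwise}.
\]
Then $\phi$ is lower semicontinuous, and on $\cP$ it is strictly convex with gradient
\begin{equation}\label{eq:gradient}
\nabla\phi(H)=I-(I+H)^{-1}.
\end{equation}
These standard properties are verified in Section~\ref{app:background}.

\section{Problem Statement}

Let $X=(X_1,\dots,X_p)$ be a random element of $\cH$ with $\mathbb{E}\|X\|^2<\infty$ and covariance operator $C$. Its correlation operator $R$ is the self-adjoint operator with
\[
R_{ii}=I,\qquad C_{ij}=C_{ii}^{1/2}R_{ij}C_{jj}^{1/2}\quad(i\neq j).
\]
Here $R_{ij}$ is the unique bounded solution that vanishes on $\ker C_{jj}$ and has range orthogonal to $\ker C_{ii}$ \citep{Bak}.

The targets are the precision operator $H^*=R^{-1}-I$ and the graph $G$ that joins $i\ne j$ when $H^*_{ij}\neq0$. As in WMP, each vertex counts as its own neighbour, so the support and the maximum degree are
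\[
S=\{(i,j): i=j\text{ or }H^*_{ij}\ne0\},
\qquad d=\max_i\#\{j:(i,j)\in S\}.
\]
The data enter only through an estimator $\hat C\in\cL_2$ of $C$, computed from $n$ observations. We take $\hat C$ to be self-adjoint with $\dg\hat C\ge0$. It need not itself be positive semidefinite.

\section{Assumptions}\label{sec:assumptions}

We state each hypothesis in the form in which it is used. In each case we check that the hypothesis of WMP implies ours and that their constants are admissible.

\subsection{Eigenvalue Gap}

\begin{assumption}[Eigenvalue Gap]\label{asm:gap}
$R_0\in\cP$.
\end{assumption}

This is Assumption~1* of WMP, and it gives $H^*\in\cP$. For Gaussian $X$, they assume instead that the law of $X$ is equivalent to the product of its marginals. By the Feldman-H\'ajek theorem, mutual absolute continuity of these two laws means that $C=(\dg C)^{1/2}(I+B)(\dg C)^{1/2}$ for some $B\in\cP$ \citep[Corollary~6.4.11]{Bog}. Then $R_0$ is a compression of $B$, so Assumption~\ref{asm:gap} holds.

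Fix any number
\begin{equation}\label{eq:rho}
\rho\ge\max_i\sum_k\|R_{ik}\|\ge1 .
\end{equation}
The choice $\rho=1+\max_i\sum_{k\ne i}\|R_{ik}\|_2$ of WMP qualifies.

\subsection{Incoherence}

Let $\cL_S=\{U\in\cL_2:U_{S^c}=0\}$.

\begin{assumption}[Incoherence]\label{asm:inc}
There is $\alpha\in(0,1]$ such that
\begin{equation}\label{eq:alpha}
\mx{(RUR)_{S^c}}\le(1-\alpha)\mx{(RUR)_S}\qquad\text{for all }U\in\cL_S .
\end{equation}
\end{assumption}

Fix also any $\gamma\ge1$ such that
\begin{equation}\label{eq:gamma}
\mx{U}\le\gamma\mx{(RUR)_S}\qquad\text{for all }U\in\cL_S .
\end{equation}
A finite $\gamma$ exists, because $R\ge cI$ for some $c>0$ and hence $\langle U,(RUR)_S\rangle\ge c^2\|U\|_2^2$.

WMP write $\Gamma U=RUR$ and view $\Gamma$ as a block matrix indexed by pairs. They require that the block norms in each row of $\Gamma_{S^cS}\Gamma_{SS}^{-1}$ sum to at most $1-\alpha$. Their $\gamma$ is one plus the largest such row sum for $\Gamma_{SS}^{-1}-I$. With $Y=(RUR)_S$ we have
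\[
(RUR)_{S^c}=\Gamma_{S^cS}\Gamma_{SS}^{-1}Y,\qquad U=Y+(\Gamma_{SS}^{-1}-I)Y,
\]
so the triangle inequality gives \eqref{eq:alpha} and \eqref{eq:gamma} with their constants. This holds whether the blocks are measured in the Hilbert-Schmidt norm or in the smaller operator norm.

\subsection{Regularity}

\begin{assumption}[Regularity]\label{asm:reg}
There are $\beta\in(0,1]$ and Hilbert-Schmidt operators $\Phi_{ij}$ such that $R_{ij}=C_{ii}^\beta\Phi_{ij}C_{jj}^\beta$ for all $i\ne j$.
\end{assumption}

Put $M_R=\max_{i\ne j}\|R_{ij}\|_2$, $M_\Phi=\max_{i\ne j}\|\Phi_{ij}\|_2$ and $M_C=\max_j\|C_{jj}\|$, and fix any
\begin{equation}\label{eq:kappa}
\kappa\ge1+M_R+2M_\Phi M_C^\beta .
\end{equation}
WMP make the same assumption and take $\kappa=16\sqrt2\,\max\{1,\,M_R,\,2M_\Phi(1\vee M_C)\}$. This qualifies, since each of the three summands in \eqref{eq:kappa} is at most that maximum.

\section{Methodology and Philosophy}\label{sec:method}

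Given $\epsilon,\lambda>0$, the functional graphical lasso first forms
\[
\hat R=I+(\epsilon I+\dg\hat C)^{-1/2}\,\hat C_0\,(\epsilon I+\dg\hat C)^{-1/2}.
\]
It then takes $\hat H$ to be the minimizer over $\cP$ of
\[
\cF[H]=\langle H,\hat R_0\rangle+\phi(H)+\lambda\sum_{i\ne j}\|H_{ij}\|_2 .
\]
The estimated graph $\hat G$ joins $i\ne j$ when $\hat H_{ij}\ne0$.

Call $\Sigma=(I+\hat H)^{-1}$ the \emph{fitted correlation operator}. Since $\hat H-H^*=\Sigma^{-1}-R^{-1}$, we have
\begin{equation}\label{eq:exact}
R\,(\hat H-H^*)\,\Sigma=R-\Sigma .
\end{equation}
We read this as a linear equation for $\hat H-H^*$, with $\Sigma$ held fixed. The map $A\mapsto RA\Sigma$ is self-adjoint and positive definite on $\cL_2$, so it can play the role of the Gram matrix in a linear lasso. It depends on $\hat H$, but this causes no circularity. Optimality places each entry of $\Sigma$ within $\lambda$ of the corresponding entry of $\hat R$, before anything is known about the error or the support of $\hat H$.

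For an oracle estimator restricted to $S$, optimality gives this bound only on $S$. Working with $\hat H$ itself is therefore what makes the proof short.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Well-posedness}

As $\hat R$ may be indefinite, the existence of $\hat H$ needs a hypothesis. The one below will hold on the event that we consider.

\begin{lemma}[Optimality]\label{lem:optimality}
Under Assumption~\ref{asm:gap}, suppose that $\mx{\hat R-R}\le\lambda$. Then $\cF$ has a unique minimizer $\hat H$, and $\Sigma=(I+\hat H)^{-1}$ satisfies
\begin{equation}\label{eq:kkt}
\mx{\Sigma-\hat R}\le\lambda,
\qquad
\langle\hat H_{ij},\Sigma_{ij}-\hat R_{ij}\rangle=\lambda\|\hat H_{ij}\|_2\quad(i\ne j).
\end{equation}
\end{lemma}

\subsection{Finite Sample Theory}

We use the tail condition of \citet{RWRY} and WMP. Let $\delta_*>0$, and let $f:\mathbb{N}\times(0,\infty)\to(0,\infty)$ be increasing in each argument. The condition is that
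\begin{equation}\label{eq:tail}
\Prob\big[\|\hat C_{ij}-C_{ij}\|_2\ge\delta\big]\le1/f(n,\delta)
\qquad\text{for all }i,j,n\text{ and }0<\delta<\delta_* .
\end{equation}
As in those papers, the results are expressed through the following maxima, which are taken to exist:
\[
\bar n_f(\delta,r)=\max\{n:f(n,\delta)\le r\},
\qquad
\bar\delta_f(n,r)=\max\{\delta:f(n,\delta)\le r\}.
\]
The passage from covariances to correlations is deterministic.

\begin{lemma}[Correlation Error]\label{lem:correlation}
Under Assumption~\ref{asm:reg}, suppose that $\mx{\hat C-C}\le\delta$ with $0<\delta\le1$, and let $\epsilon=\delta^{1/(1+\beta)}$. Then $\mx{\hat R-R}\le\kappa\,\delta^{\beta/(1+\beta)}$.
\end{lemma}

\subsubsection{Estimation of the Precision Operator}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:gap}--\ref{asm:reg} and \eqref{eq:tail} hold. Let $\tau>2$ and
\begin{equation}\label{eq:size}
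n>\bar n_f(\delta_0,p^\tau),
\qquad\text{where}\quad
\delta_0=\min\Big\{\delta_*,\ \big[d\kappa(1+8/\alpha)^2\rho\gamma\big]^{-(1+1/\beta)}\Big\}.
\end{equation}
Write $\bar\delta=\bar\delta_f(n,p^\tau)$, and choose $\epsilon=\bar\delta^{1/(1+\beta)}$ and $\lambda=(8/\alpha)\kappa\bar\delta^{\beta/(1+\beta)}$. Then, with probability at least $1-1/p^{\tau-2}$, the minimizer $\hat H$ exists, is unique, and has the following properties.
\begin{enumerate}
\item $\mx{\hat H-H^*}\le2\gamma(1+8/\alpha)\kappa\bar\delta^{\beta/(1+\beta)}$.
\item $\hat H_{ij}\ne0$ whenever $\|H^*_{ij}\|_2>2\gamma(1+8/\alpha)\kappa\bar\delta^{\beta/(1+\beta)}$.
\item $\hat H_{ij}=0$ for all $(i,j)\notin S$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 are the conclusions of Theorem~5 of WMP. Their threshold has $12(\rho\gamma\vee\rho^3\gamma^2)$ where \eqref{eq:size} has $\rho\gamma$. Since $\bar n_f$ is nonincreasing in $\delta$, our threshold is at most theirs.

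\begin{remark}
WMP print $n\ge\bar n_f$ in their Theorem~5. We read this as a strict inequality, which agrees with their verbal description of $\bar n_f$ and with their Theorem~6. Under the literal definition of $\bar n_f$, the case of equality is false. To see this, take $p=2$, $\cH_j=\mathbb{R}$, $C=I$, $\delta_*=1$ and $f(1,\delta)=\delta$. For $n\ge2$, take $\hat C=C$ and $f$ so large that $\bar n_f=1$. At $n=1$, condition \eqref{eq:tail} is vacuous, so we may arrange that $\hat R_{12}=\lambda+u$ for any $u\in(0,1)$. Then $\Sigma_{12}=u$, and the error $|\hat H_{12}|=u/(1-u^2)$ is unbounded as $u\to1$.
\end{remark}

\subsubsection{Model Selection Consistency}

Corollaries 1 and 2 of WMP follow, with the same improvement.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $s$ be the number of nonzero off-diagonal entries of $H^*$, and let $\theta>0$ be a lower bound for their Hilbert-Schmidt norms. With probability at least $1-1/p^{\tau-2}$,
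\[
\|\hat H-H^*\|_2\le2\gamma(1+8/\alpha)\kappa\sqrt{p+s}\;\bar\delta^{\beta/(1+\beta)} .
\]
If also $n>\bar n_f(\delta_1,p^\tau)$ with $\delta_1=[2\gamma\kappa(1+8/\alpha)/\theta]^{-(1+1/\beta)}$, then $\hat G=G$ on the same event.
\end{corollary}

\begin{proof}
By part 3, $\hat H-H^*$ has at most $p+s$ nonzero entries, and part 1 bounds each of them. The additional condition gives $\bar\delta<\delta_1$, so part 2 applies to every edge of $G$.
\end{proof}

\section{Appendix}

\subsection{Background and Notation}\label{app:background}

We verify the properties of $\phi$ listed in Section~\ref{sec:det}. A self-adjoint $H$ has $\phi(H)\le c$ exactly when $I+H\ge0$ and $\det_2(I+H)\ge e^{-c}$. Both conditions are closed, so $\phi$ is lower semicontinuous. If $H$ and $H+A$ lie in $\cP$ and have finite rank, the formula for the derivative of a matrix determinant gives
\[
\phi(H+A)-\phi(H)=\int_0^1\big\langle I-(I+H+tA)^{-1},A\big\rangle\,dt .
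\]
Both sides are continuous in $\cL_2$, so the rank restriction can be dropped, and \eqref{eq:gradient} follows. Strict convexity holds because, for $A\neq0$,
\[
\langle\nabla\phi(H+A)-\nabla\phi(H),A\rangle
=\big\|(I+H)^{-1/2}A(I+H+A)^{-1/2}\big\|_2^2>0 .
\]

\subsection{Existence and Uniqueness of Minimizer}

\begin{proof}[Proof of Lemma~\ref{lem:optimality}]
Let $K$ be the set of self-adjoint $B\in\cL_2$ with $\dg B=0$ and $\mx{B-\hat R_0}\le\lambda$. For $H\in\cP$ and $B\in K$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
\langle H_{ij},B_{ij}-\hat R_{ij}\rangle\le\lambda\|H_{ij}\|_2\qquad(i\ne j).
\end{equation}
The choice $B_{ij}=\hat R_{ij}+\lambda H_{ij}/\|H_{ij}\|_2$, with $0/0=0$, gives equality for all pairs at once. Hence
\[
\cF[H]=\phi(H)+\max_{B\in K}\langle H,B\rangle,
\]
and every maximizer $B$ gives equality in \eqref{eq:cs}.

The set $K$ is bounded, closed and convex, and contains $R_0\in\cP$. By weak compactness, the lower semicontinuous convex function $\phi$ attains its minimum over $K$ at some $\hat B\in\cP$. Define $\hat H=(I+\hat B)^{-1}-I\in\cP$. By \eqref{eq:gradient},
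\[
\nabla\phi(\hat B)=-\hat H,\qquad\nabla\phi(\hat H)=-\hat B .
\]
The first equation and the minimality of $\hat B$ show that $\hat B$ maximizes $\langle\hat H,\cdot\rangle$ over $K$. The second equation and strict convexity then show that, for $H\ne\hat H$,
\[
\cF[H]\ge\phi(H)+\langle H,\hat B\rangle>\phi(\hat H)+\langle\hat H,\hat B\rangle=\cF[\hat H].
\]
Finally, $\Sigma=I+\hat B$, so \eqref{eq:kkt} follows from $\hat B\in K$ and equality in \eqref{eq:cs}.
\end{proof}

\subsection{Proof of Main Result}

The theorem follows from a union bound and the deterministic Lemma~\ref{lem:projection} below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:size}, $f(n,\delta_0)>p^\tau\ge f(n,\bar\delta)$. Thus $\bar\delta<\delta_0\le\min\{\delta_*,1\}$. Every $\delta\in(\bar\delta,\delta_0)$ has $f(n,\delta)>p^\tau$. Letting $\delta\downarrow\bar\delta$ in \eqref{eq:tail} and summing over the $p^2$ entries, we obtain
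\[
\Prob\big[\mx{\hat C-C}>\bar\delta\big]\le p^{2-\tau}.
\]
Outside this event, Lemma~\ref{lem:correlation} gives $\mx{\hat R-R}\le\eta$, where $\eta=\kappa\bar\delta^{\beta/(1+\beta)}$. We have $\lambda=8\eta/\alpha$, and $\bar\delta<\delta_0$ implies
\[
d\rho\gamma(\lambda+\eta)^2=d\rho\gamma(1+8/\alpha)^2\eta^2\le\eta .
\]
Lemma~\ref{lem:projection} now gives existence, uniqueness and parts 1 and 3. Part 2 follows from part 1.
\end{proof}

\subsubsection{The Projection Argument}

\begin{lemma}[Projection]\label{lem:projection}
Under Assumptions~\ref{asm:gap} and \ref{asm:inc}, let $\eta>0$ and $\lambda=8\eta/\alpha$, and suppose that
\[
\mx{\hat R-R}\le\eta,\qquad d\rho\gamma(\lambda+\eta)^2\le\eta .
\]
Then $\cF$ has a unique minimizer $\hat H$. It satisfies $\hat H_{S^c}=0$ and $\mx{\hat H-H^*}\le2\gamma(\lambda+\eta)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:optimality} applies because $\eta\le\lambda$. Put $E=\Sigma-R$ and $r=\lambda+\eta$. By \eqref{eq:kkt},
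\begin{equation}\label{eq:E}
\mx{E}\le r,
\qquad
\langle\hat H_{ij},E_{ij}\rangle\ge(\lambda-\eta)\|\hat H_{ij}\|_2\quad(i\ne j).
\end{equation}
The operators $R$ and $\Sigma$ are positive with bounded inverses, so
\[
[A,B]=\langle A,RB\Sigma\rangle=\langle R^{1/2}A\Sigma^{1/2},R^{1/2}B\Sigma^{1/2}\rangle
\]
is an inner product on $\cL_2$ equivalent to the usual one. Decompose
\[
\hat H-H^*=U+V,
\]
where $U$ lies in the closed subspace $\cL_S$ and $V$ is orthogonal to $\cL_S$ for $[\cdot,\cdot]$. The identity \eqref{eq:exact} and this orthogonality say that
\begin{equation}\label{eq:V}
RV\Sigma=-E-RUR-RUE,\qquad(RV\Sigma)_S=0 .
\end{equation}
It suffices to show that $\mx{U}\le2\gamma r$ and $V=0$.

\medskip
\emph{$U$ is small.} Let $m=\mx{RUE}<\infty$. By \eqref{eq:V}, $\mx{(RUR)_S}\le r+m$, so \eqref{eq:gamma} gives $\mx{U}\le\gamma(r+m)$. In the sum $(RUE)_{ij}=\sum_{k,l}R_{ik}U_{kl}E_{lj}$, at most $d$ values of $l$ contribute for each $k$. Therefore, by \eqref{eq:rho},
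\[
m\le d\rho r\mx{U}\le d\rho\gamma r(r+m)\le\frac{\eta}{r}(r+m)\le\eta+\frac m2 .
\]
Hence $m\le2\eta\le r$ and $\mx{U}\le2\gamma r$.

\medskip
\emph{$V$ is zero.} By \eqref{eq:alpha} and $\alpha\lambda=8\eta$,
\[
\mx{(RUR+RUE)_{S^c}}\le(1-\alpha)(r+m)+m\le(1-\alpha)\lambda+5\eta=\lambda-3\eta .
\]
Since $U$ and $H^*$ vanish outside $S$, we have $V_{S^c}=\hat H_{S^c}$. Now \eqref{eq:V} and \eqref{eq:E} give
\begin{align*}
[V,V]&=-\sum_{(i,j)\notin S}\big\langle\hat H_{ij},\,E_{ij}+(RUR+RUE)_{ij}\big\rangle\\
&\le\big(-(\lambda-\eta)+(\lambda-3\eta)\big)\sum_{(i,j)\notin S}\|\hat H_{ij}\|_2\ \le\ 0 .
\end{align*}
Thus $V=0$.
\end{proof}

\begin{remark}
Once \eqref{eq:kkt} is known, this proof does not use $\dg R=I$. The multivariate graphical lasso satisfies the same optimality conditions, with $R$ and $\hat R$ the true and sample covariance matrices. The argument therefore also replaces the witness construction and Brouwer's theorem in \citet{RWRY}.
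\end{remark}

\subsection{Estimation of the Correlation Operator}

\begin{proof}[Proof of Lemma~\ref{lem:correlation}]
Put $t=\delta^{\beta/(1+\beta)}$, so that $t=\delta/\epsilon=\epsilon^\beta\le1$. Define
\[
A_i=(C_{ii}+\epsilon I)^{1/2},\quad
\hat A_i=(\hat C_{ii}+\epsilon I)^{1/2},\quad
P_i=A_i^{-1}C_{ii}^{1/2},\quad
T_i=\hat A_i^{-1}C_{ii}^{1/2}.
\]
Both $A_i$ and $\hat A_i$ are at least $\sqrt\epsilon\,I$. Both $P_i$ and $T_i$ have norm at most one, because $C_{ii}\le A_i^2$ and $C_{ii}\le\hat C_{ii}+\delta I\le\hat A_i^2$. The diagonal of $\hat R-R$ is zero, and for $i\ne j$,
\[
\hat R_{ij}-R_{ij}
=\hat A_i^{-1}(\hat C_{ij}-C_{ij})\hat A_j^{-1}+(T_i-I)R_{ij}T_j^\top+R_{ij}(T_j-I)^\top .
\]
Consequently,
\begin{equation}\label{eq:split}
\|\hat R_{ij}-R_{ij}\|_2\le t+\|(T_i-I)R_{ij}\|_2+\|(T_j-I)R_{ji}\|_2 .
\end{equation}

We first compare $T_i$ with $P_i$, using the inequality $\|\hat A_i-A_i\|\le\delta/(2\sqrt\epsilon)$ of \citet{vHA}. To prove it, let $Y=\hat A_i-A_i$, so that $\hat A_iY+YA_i=\hat C_{ii}-C_{ii}$. As $Y$ is self-adjoint, there are $\mu=\pm\|Y\|$ and unit vectors $x_k$ with $Yx_k-\mu x_k\to0$. Then
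\[
\delta\ge\big|\langle x_k,(\hat A_iY+YA_i)x_k\rangle\big|
=|\mu|\,\langle x_k,(\hat A_i+A_i)x_k\rangle+o(1)
\ge2\sqrt\epsilon\,\|Y\|+o(1).
\]
It follows that
\[
\|T_i-P_i\|=\|\hat A_i^{-1}(A_i-\hat A_i)P_i\|\le\delta/(2\epsilon)=t/2 .
\]

Next we compare $P_i$ with $I$. For $x\ge0$ we have $x^\beta\epsilon^{1-\beta}\le x+\epsilon$, and so
\[
0\le\Big(1-\sqrt{\tfrac{x}{x+\epsilon}}\Big)x^\beta\le\frac{\epsilon x^\beta}{x+\epsilon}\le\epsilon^\beta=t .
\]
The spectral theorem gives $\|(I-P_i)C_{ii}^\beta\|\le t$. By Assumption~\ref{asm:reg},
\[
\|(T_i-I)R_{ij}\|_2
\le\|(T_i-P_i)R_{ij}\|_2+\|(I-P_i)C_{ii}^\beta\Phi_{ij}C_{jj}^\beta\|_2
\le t\big(M_R/2+M_\Phi M_C^\beta\big).
\]
The same bound holds with $i$ and $j$ exchanged. By \eqref{eq:kappa}, the right side of \eqref{eq:split} is at most $\kappa t$.
\end{proof}

\end{document}
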